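# A SHORT CONVERGENCE PROOF FOR THE SEMISMOOTH NEWTON FILTER METHOD IN $l_1$-OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semismooth Newton filter method of Milzarek and Ulbrich minimizes the sum of a twice continuously differentiable function and a multiple of the $l_1$-norm. We give a short, self-contained proof of its convergence theorems. If the iterates stay in a compact subset of the domain, or if the problem is convex with closed level sets and a nonempty compact solution set, then all accumulation points are stationary. In the nonconvex case, a single monotone potential replaces the original analysis of the possible orders of Newton and shrinkage steps. If, in addition, an accumulation point satisfies the original second order condition, then the whole sequence converges to it q-superlinearly. The algorithm is unchanged, and no global bound on the Hessian is assumed.

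**Key words.** $l_1$ optimization, semismooth Newton method, multidimensional filter, potential function, global convergence, superlinear convergence

**AMS subject classifications.** 49M15, 65K05, 90C26, 90C30

## 1. Introduction

This paper is concerned with the convergence theory of the method of Milzarek and Ulbrich [10] for the problem

$$\min_{x\in\Omega}\ \phi(x):=f(x)+\mu\|x\|_1. \tag{1.1}$$

Here $\Omega\subset\mathbb R^n$ is open and convex, $f\in C^2(\Omega)$ need not be convex, and $\mu>0$. The method tries a semismooth Newton step for a nonsmooth form $F(x)=0$ of the optimality conditions and tests it with a multidimensional filter. For nonconvex $f$, the step must also satisfy one of two growth conditions. A rejected step is replaced by a shrinkage step with line search.

The main result of [10], Theorem 4.2, states that all accumulation points are stationary. Theorem 4.8 there adds the transition to fast local convergence. (Numbers refer to the preprint version.) We prove both theorems, under the same hypotheses less one, and without using any result of [10].

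Filters are due to Fletcher and Leyffer [2], and their multidimensional form to Gould, Leyffer, and Toint [3]. Griesse and Lorenz [4] analyzed the local semismooth Newton method for $l_1$-regularization. Milzarek's dissertation [9] carries the approach of [10] over to more general nonsmooth problems.

The later methods of Milzarek, Xiao, Cen, Wen, and Ulbrich [11] and of Hu, Deng, Wu, and Li [6] dispense with the filter and keep only a variant of the first growth condition. The increases of $\phi$ are then summable, which gives a short convergence proof; see [6]. That argument does not cover the method of [10], because the second growth condition provides no summable bound on the increases. We are not aware of an earlier simplification for the full acceptance rule.

### 1.1. Overview of the proof

The difficult situation arises when $f$ is nonconvex and both kinds of steps occur infinitely often. In [10], it is treated by a telescoping sum over consecutive shrinkage iterates. The intervening strings of Newton steps are divided into four types and estimated separately, using a counter and the positions of the last steps of each kind.

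We consider one step at a time. Let $r_k=\|F(x^k)\|$, let $\varphi_k$ be the objective value at the latest shrinkage iterate, and let $\rho_k$ be the smallest residual among the Newton iterates so far. For suitable $c,B>0$, the potential

$$\Psi_k=\max\{\varphi_k,\ \phi(x^k)-c\,r_k^2\}+B\sqrt{\rho_k} \tag{1.2}$$

is eventually nonincreasing, and it falls by at least $c\,r_k^2$ in each shrinkage step. The discount $c\,r_k^2$ is half of the decrease that a shrinkage step from $x^k$ guarantees. It absorbs the increase permitted by the second growth condition, while the last term pays for the first. This observation, Lemma 4.2, is the main contribution.

The remaining parts are shortened as well. One subgradient relation yields both the descent estimate and the bound needed in the convex case. One local formula for $F$ replaces the appeal to semismoothness theory, and the resulting error bound replaces a lemma of Moré and Sorensen [12].

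Several ingredients are not new. The filter lemma comes from [3, 10], and the step size estimate is standard [13]. The geometric decay of $\rho_k$, the absorption of an increase by a subsequent shrinkage step, and the use of record residuals in the local analysis all occur in [10]. Maxima of objective values are familiar from nonmonotone line searches [5]. Comparing two points on a common smooth piece is the classical approach to piecewise smooth equations [7].

### 1.2. Organization and notation

Section 2 collects the estimates that follow from the optimality conditions. Section 3 describes the assumptions and the algorithm. Section 4 contains the global and local convergence proofs, except for one local lemma, which is proved in the appendix.

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $g=\nabla f$, and $H=\nabla^2f$. Index sets used as subscripts select subvectors and submatrices.

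## 2. Optimality Conditions

A point $x\in\Omega$ is *stationary* if the directional derivatives satisfy $\phi'(x,h)\ge0$ for all $h\in\mathbb R^n$. Fix $\tau>0$, let $\mathcal P$ be the componentwise projection onto $[-\mu,\mu]$, and put

$$F(x):=g(x)-\mathcal P\big(g(x)-x/\tau\big),\qquad r(x):=\|F(x)\|. \tag{2.1}$$

With $x$ we associate the quantities

$$d:=-\tau F(x),\quad p:=x+d,\quad v:=F(x)-g(x),\quad \Delta:=g(x)^Td+\mu(\|p\|_1-\|x\|_1).$$

For $w=x/\tau-g(x)$ we have $v=\mathcal Pw$ and $p=\tau(w-\mathcal Pw)$. Thus $p$ is the usual shrinkage point, and

$$|v_i|\le\mu,\qquad v_ip_i=\mu|p_i|\qquad(i=1,\dots,n). \tag{2.2}$$

In particular, $v^Ty\le\mu\|y\|_1$ for all $y\in\mathbb R^n$, with equality at $y=p$.

**Lemma 2.1.** *Let $x\in\Omega$.*

(i) *$\Delta\le-\tau r(x)^2$.*

(ii) *The point $x$ is stationary if and only if $F(x)=0$.*

(iii) *If $f$ is convex, then $\phi(x)-\phi(y)\le r(x)\big(\|x-y\|+2\tau\mu\sqrt n\big)$ for all $y\in\Omega$.*

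*Proof.* (i) By (2.2), $\Delta\le g(x)^Td+v^T(p-x)=F(x)^Td=-\tau r(x)^2$.

(ii) Convexity of the norm gives $\phi'(x,d)\le\Delta$, so stationarity forces $r(x)=0$. Conversely, if $F(x)=0$, then $p=x$ and $v=-g(x)$. Hence $\phi'(x,h)\ge g(x)^Th+v^Th=0$ for all $h$.

(iii) By convexity of $f$ and (2.2),

$$\phi(x)-\phi(y)\le g(x)^T(x-y)+\mu\|x\|_1-v^Ty=F(x)^T(x-y)+\big(\mu\|x\|_1-v^Tx\big).$$

The function $z\mapsto\mu\|z\|_1-v^Tz$ vanishes at $p$ and has Lipschitz constant $2\mu\sqrt n$. Since $\|x-p\|=\tau r(x)$, the claim follows. $\square$

## 3. The Semismooth Newton Filter Method

Throughout, $\Omega$ is open and convex and $f\in C^2(\Omega)$. As in [10], we work with either of two further hypotheses.

**Assumption.**

(A) *The function $f$ is convex, the level sets $N(\ell):=\{x\in\Omega:\phi(x)\le\ell\}$ are closed in $\mathbb R^n$, and the set $X^*$ of minimizers of (1.1) is nonempty and compact.*

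(B) *All iterates lie in a compact set $\Omega_0\subset\Omega$.*

These are the conditions (A1)–(A3) and (B1)–(B2) of [10]. The additional condition (C) imposed there, boundedness of $H$ on $\Omega$, will not be needed.

### 3.1. Shrinkage steps

Fix $\beta,\gamma\in(0,1)$. The shrinkage step from $x$ leads to $x^S:=x+\sigma d$, where $\sigma$ is the largest number in $\{1,\beta,\beta^2,\dots\}$ with

$$x+\sigma d\in\Omega,\qquad \phi(x+\sigma d)-\phi(x)\le\sigma\gamma\Delta. \tag{3.1}$$

**Lemma 3.1.** *For every compact set $\Omega_0\subset\Omega$ there is $c>0$ such that, for all $x\in\Omega_0$, the point $x^S$ is well defined and*

$$\phi(x^S)\le\phi(x)-2c\,r(x)^2,\qquad \|x^S-x\|\le\tau r(x). \tag{3.2}$$

*Proof.* The direction $d=d(x)$ is continuous in $x$. Hence, for some $\zeta\in(0,1]$, the compact set $\{x+\sigma d(x):x\in\Omega_0,\ 0\le\sigma\le\zeta\}$ lies in $\Omega$. Let $L$ bound $\|H\|$ on this set, and decrease $\zeta$ so that $L\tau\zeta\le2(1-\gamma)$. For $0<\sigma\le\zeta$, Taylor's formula, convexity of the norm, and Lemma 2.1(i) give

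$$\phi(x+\sigma d)-\phi(x)\le\sigma\Delta+\tfrac L2\sigma^2\tau^2r(x)^2\le\sigma\Delta+(1-\gamma)\sigma\tau r(x)^2\le\sigma\gamma\Delta.$$

The selected step size therefore lies in $[\beta\zeta,1]$, and (3.2) holds with $2c=\gamma\beta\zeta\tau$. $\square$

Taking $\Omega_0=\{x\}$ shows that shrinkage steps always exist and never increase $\phi$.

### 3.2. The multidimensional filter

Fix $\gamma_F\in(0,1)$ and a function $\theta:\Omega\to\mathbb R^m_+$ with

$$c_\theta\,r(x)\le\|\theta(x)\|_\infty\le C_\theta\,r(x),\qquad 0<c_\theta\le C_\theta. \tag{3.3}$$

A point $y\in\Omega$ is *acceptable* to a finite set $\mathcal F\subset\mathbb R^m_+$ if

$$\max_j\big(q_j-\theta_j(y)\big)\ge\gamma_F\|\theta(y)\|_\infty\qquad\text{for all }q\in\mathcal F. \tag{3.4}$$

We set $\kappa:=C_\theta/(\gamma_Fc_\theta)>1$.

**Lemma 3.2.** *Let $z^1,z^2,\dots$ be a finite or infinite sequence in $\Omega$ such that each $z^l$ is acceptable to $\{\theta(z^i):i<l\}$. Then $r(z^l)\le\kappa\,r(z^i)$ for $i\le l$. If the sequence is infinite, then $r(z^l)\to0$.*

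*Proof.* Write $\theta^l=\theta(z^l)$. For $i<l$, condition (3.4) implies

$$\gamma_F\|\theta^l\|_\infty\le\|\theta^i\|_\infty\qquad\text{and}\qquad\gamma_F\|\theta^l\|_\infty\le\|\theta^i-\theta^l\|_\infty.$$

The first inequality proves the first claim and shows that $(\theta^l)$ is bounded. By the second, the terms with $\|\theta^l\|_\infty\ge\epsilon>0$ have mutual distances at least $\gamma_F\epsilon$. There are thus only finitely many of them. $\square$

### 3.3. The complete algorithm

Let $\mathcal A(x):=\{i:|g_i(x)-x_i/\tau|>\mu\}$, and let $\mathcal I(x)$ be its complement. Let $D(x)$ be the diagonal matrix with entries $1$ on $\mathcal I(x)$ and $0$ on $\mathcal A(x)$. The Newton matrix is

$$M(x):=(I-D(x))\big(H(x)+\omega(r(x))I\big)+\tau^{-1}D(x), \tag{3.5}$$

where $\omega:\mathbb R_+\to\mathbb R_+$ is continuous with $\omega(0)=0$. The choice $\omega\equiv0$ gives the unregularized method.

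With $r_k:=r(x^k)$, $\eta\in(0,1)$, and $\alpha_1,\alpha_2,\alpha_3>0$, the two growth conditions for a trial point $y^k$ read

$$r(y^k)\le\eta\rho_k\quad\text{and}\quad\phi(y^k)\le\phi(x^k)+\alpha_1\sqrt{r_k\,r(y^k)}, \tag{3.6}$$

$$\phi(y^k)\le\varphi_k+\alpha_2\,r(y^k)^{2+\alpha_3}. \tag{3.7}$$

**Algorithm 1** (Algorithm 2 of [10]). Choose $x^0\in\Omega$ and set $\mathcal F_0=\{\theta(x^0)\}$ and $\varphi_0=\rho_0=\infty$. For $k=0,1,\dots$:

1. Stop if $r_k=0$.
2. Solve $M(x^k)s^k=-F(x^k)$ and set $y^k=x^k+s^k$. If there is no solution, go to step 4.
3. *Newton step.* Accept $y^k$ if it lies in $\Omega$, is acceptable to $\mathcal F_k$, and, in case $f$ is not convex, satisfies (3.6) or (3.7). In that event, finish the iteration with
$$x^{k+1}=y^k,\quad\mathcal F_{k+1}=\mathcal F_k\cup\{\theta(y^k)\},\quad\varphi_{k+1}=\varphi_k,\quad\rho_{k+1}=\min\{\rho_k,r_{k+1}\}.$$
4. *Shrinkage step.* Otherwise set
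$$x^{k+1}=(x^k)^S,\quad\mathcal F_{k+1}=\mathcal F_k,\quad\varphi_{k+1}=\phi(x^{k+1}),\quad\rho_{k+1}=\rho_k.$$

If the algorithm stops, its last iterate is stationary by Lemma 2.1(ii). We therefore assume from now on that it generates an infinite sequence.

Let $\mathcal K_F$ and $\mathcal K_S$ be the sets of indices $k\ge1$ for which $x^k$ was produced by a Newton step and by a shrinkage step, respectively. Lemma 3.2, applied to the Newton iterates, gives

$$r_k\le\kappa\rho_k\quad(k\in\mathcal K_F),\qquad\quad r_k\to0\ \text{ along }\mathcal K_F\text{ if this set is infinite}. \tag{3.8}$$

## 4. Convergence Analysis

### 4.1. Global convergence

We begin with the convex case, in which the growth conditions are not imposed.

**Lemma 4.1.** *Assumption* (A) *implies* (B). *If $f$ is convex and* (B) *holds, then $(\phi(x^k))$ converges.*

*Proof.* Assume (A). Fix $\bar x\in X^*$ and $R>0$ such that $X^*$ lies in the open ball of radius $R$ about $\bar x$. The boundary sphere meets $N(\phi(\bar x)+1)$ in a compact, possibly empty, subset of $\Omega\setminus X^*$. Hence there is $\epsilon>0$ with $\phi\ge\phi(\bar x)+\epsilon R$ at all points of $\Omega$ on this sphere. By convexity along rays from $\bar x$,

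$$\phi(x)-\phi(\bar x)\ge\epsilon\|x-\bar x\|\qquad(x\in\Omega,\ \|x-\bar x\|\ge R). \tag{4.1}$$

So the level sets are compact.

Comparing (4.1) with Lemma 2.1(iii), we see that $r(x)\le\epsilon/2$ implies $\|x-\bar x\|\le\max\{R,2\tau\mu\sqrt n\}$. By (3.8), the Newton iterates are therefore bounded, and by Lemma 2.1(iii) their objective values are bounded above. Shrinkage steps do not increase $\phi$, so all iterates lie in one level set. This proves (B).

Now let $f$ be convex and assume (B), so that $(\phi(x^k))$ is bounded. If $\mathcal K_F$ is finite, this sequence is eventually nonincreasing and hence converges. Otherwise, Lemma 2.1(iii) and (3.8) give $\limsup_{k\in\mathcal K_F}\phi(x^k)\le\phi(y)$ for every $y\in\Omega$. Since shrinkage steps do not increase $\phi$, the same bound holds for the whole sequence. Thus $\phi(x^k)\to\inf_\Omega\phi$. $\square$

Under (B), we let $c$ be the constant of Lemma 3.1 for $\Omega_0$. The next lemma deals with every possible order of steps in the nonconvex case.

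**Lemma 4.2.** *Let* (B) *hold, let $f$ be nonconvex, and let $\mathcal K_F$ and $\mathcal K_S$ be infinite. Then there is $B>0$ such that, for all large $k$, the potential (1.2) is finite and satisfies*

$$\Psi_{k+1}\le\Psi_k\quad\text{if }k+1\in\mathcal K_F,\qquad\quad\Psi_{k+1}\le\Psi_k-c\,r_k^2\quad\text{if }k+1\in\mathcal K_S.$$

*Proof.* Put $V_k:=\max\{\varphi_k,\phi(x^k)-c\,r_k^2\}$, so that $\Psi_k=V_k+B\sqrt{\rho_k}$. Let $\bar r:=\max_{\Omega_0}r$ and

$$B:=\frac{c\kappa^2\bar r^{3/2}+\alpha_1\bar r^{1/2}}{1-\sqrt\eta}.$$

Let $k$ be so large that both kinds of steps have already occurred. Then $\varphi_k$ is finite and $\rho_k\le\bar r$. Since $(\rho_k)$ is nonincreasing, it suffices in the first two cases to consider $V_k$.

*Shrinkage step.* Here $\varphi_{k+1}=\phi(x^{k+1})$, and (3.2) gives

$$V_{k+1}=\phi(x^{k+1})\le\phi(x^k)-2c\,r_k^2\le V_k-c\,r_k^2.$$

*Newton step with (3.7).* For large $k$ we have $\alpha_2r_{k+1}^{\alpha_3}\le c$ by (3.8). Hence $\phi(x^{k+1})-c\,r_{k+1}^2\le\varphi_k$, and $V_{k+1}=\varphi_k\le V_k$.

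*Newton step with (3.6).* If $k\in\mathcal K_S$, then $\phi(x^k)=\varphi_k$. If $k\in\mathcal K_F$, then $r_k\le\kappa\rho_k$. In both cases $\phi(x^k)\le V_k+c\kappa^2\rho_k^2$. Using (3.6) and $\varphi_{k+1}=\varphi_k\le V_k$, we obtain

$$V_{k+1}\le V_k+c\kappa^2\rho_k^2+\alpha_1\sqrt{\bar r\rho_k}\le V_k+B(1-\sqrt\eta)\sqrt{\rho_k}.$$

Since $\sqrt{\rho_{k+1}}\le\sqrt\eta\sqrt{\rho_k}$, this gives $\Psi_{k+1}\le\Psi_k$. $\square$

**Theorem 4.3.** *Let* (A) *or* (B) *hold, and let $(x^k)$ be generated by Algorithm 1. Then $F(x^k)\to0$, and all accumulation points of $(x^k)$ are stationary.*

*Proof.* By Lemma 4.1, we may assume (B). In view of (3.8), we only have to show that $r_k\to0$ along $\mathcal K_S$ when this set is infinite.

If $f$ is convex or $\mathcal K_F$ is finite, put $E_k=\phi(x^k)$. Otherwise put $E_k=\Psi_k$. The sequence $(E_k)$ converges: for convex $f$ this is Lemma 4.1, and in the other cases it is eventually nonincreasing and bounded below by $\min_{\Omega_0}\phi$. By (3.2) or Lemma 4.2,

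$$c\,r_k^2\le E_k-E_{k+1}\qquad\text{for all large }k\text{ with }k+1\in\mathcal K_S.$$

Along these indices, $r_k\to0$ and hence $\|x^{k+1}-x^k\|\le\tau r_k\to0$. As $r$ is uniformly continuous on $\Omega_0$, we also get $r_{k+1}\to0$ along them.

Thus $F(x^k)\to0$. The last assertion follows from the continuity of $F$ on $\Omega_0$ and Lemma 2.1(ii). $\square$

**Remark 4.4.** As in [10], the argument is independent of how the trial points $y^k$ are computed. Moreover, the term $\alpha_2r(y^k)^{2+\alpha_3}$ in (3.7) enters only through being $o(r(y^k)^2)$.

### 4.2. Fast local convergence

For a stationary point $x^*$, let $\mathcal A_*:=\{i:|g_i(x^*)|=\mu\}$, and let $\mathcal I_*$ be its complement. We use the second order condition of [10], which is void if $\mathcal A_*$ is empty.

**Assumption.**

(D) *The matrix $H_{\mathcal A_*\mathcal A_*}(x^*)$ is positive definite.*

The accuracy of a Newton step from $x$ will be measured by

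$$\chi(x):=\omega(r(x))+\max_{z\in[x^*,x]}\|H(z)-H(x)\|,$$

which tends to $0$ as $x\to x^*$.

**Lemma 4.5.** *Let $x^*$ be a stationary point satisfying* (D). *Then there are a closed ball $U\subset\Omega$ about $x^*$ and a constant $C>0$ such that, for all $x\in U$:*

(i) *$M(x)$ is invertible, $\|M(x)^{-1}\|\le C$, and $\|x-M(x)^{-1}F(x)-x^*\|\le C\chi(x)\|x-x^*\|$;*

(ii) *$C^{-1}\|x-x^*\|\le r(x)\le C\|x-x^*\|$;*

(iii) *$0<\phi(x)-\phi(x^*)\le C\|x-x^*\|$ if $x\ne x^*$.*

The proof is given in Appendix A.1.

**Theorem 4.6.** *Let* (A) *or* (B) *hold, and let $(x^k)$ be generated by Algorithm 1. Suppose that an accumulation point $x^*$ satisfies* (D).

(i) *The sequence $(x^k)$ converges to $x^*$, which is an isolated local minimizer and an isolated stationary point.*

(ii) *All sufficiently large $k$ belong to $\mathcal K_F$, and the convergence is q-superlinear.*

(iii) *If $H$ is Lipschitz continuous near $x^*$ and $\omega(t)=O(t^\nu)$ as $t\to0^+$ for some $\nu\in(0,1]$, then $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^{1+\nu})$. In particular, the convergence is q-quadratic for $\omega\equiv0$.*

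*Proof.* By Theorem 4.3, $r_k\to0$ and $x^*$ is stationary, so Lemma 4.5 applies.

(i) By Lemma 4.5(ii) and (iii), $x^*$ is a local minimizer and the only stationary point in $U$. It is therefore also isolated among the local minimizers.

If $x^k\in U$, then either kind of step has length at most $(C+\tau)r_k$. Hence $\|x^{k+1}-x^*\|\le(2C+\tau)r_k$, which is smaller than the radius of $U$ for large $k$. The sequence visits $U$ infinitely often, so it eventually remains there. Consequently, $\|x^k-x^*\|\le Cr_k\to0$.

(ii) Put $t_k:=C^3\chi(x^k)$, so that $t_k\to0$. For all large $k$, Lemma 4.5 yields $y^k\in U$, $r(y^k)\le t_kr_k$, and

$$\phi(y^k)-\phi(x^k)\le\phi(y^k)-\phi(x^*)\le C^2r(y^k)\le C^2\sqrt{t_k}\,\sqrt{r_k\,r(y^k)}.$$

Choose $k_1$ such that, for $k\ge k_1$, these statements hold together with

$$t_k\le\eta,\qquad C^2\sqrt{t_k}\le\alpha_1,\qquad(1+\gamma_F)C_\theta t_k\le c_\theta.$$

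Since $0<r_k\to0$, there is $k\ge k_1$ with $r_k=\min_{i\le k}r_i$. For any such $k$ we have $r_k\le\rho_k$, so (3.6) holds. Moreover, by (3.3), every $q\in\mathcal F_k$ satisfies

$$\|q\|_\infty\ge c_\theta r_k\ge(1+\gamma_F)\|\theta(y^k)\|_\infty.$$

A largest component of $q$ then verifies (3.4). Hence $x^{k+1}=y^k$, and $r_{k+1}\le\eta r_k$ is again the smallest residual so far. By induction, all subsequent steps are Newton steps. Lemma 4.5(i) now gives

$$\|x^{k+1}-x^*\|\le C\chi(x^k)\|x^k-x^*\|=o(\|x^k-x^*\|). \tag{4.2}$$

(iii) The additional hypotheses and Lemma 4.5(ii) give $\chi(x)=O(\|x-x^*\|^\nu)$. Insert this into (4.2). $\square$

## 5. Conclusions

We have reproved the global and local convergence theorems of [10] for the unchanged algorithm, under (A) or (B) and, for the local result, (D). The interaction of the filter, the two growth conditions, and the shrinkage steps reduces to three one-step inequalities for the potential (1.2). Beyond these, the proof needs only the relation (2.2), Taylor's formula, and compactness.

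## Appendix

### A.1. Proof of Lemma 4.5

Choose $U$ and $L,\lambda>0$ such that $\|H\|\le L$ and $H_{\mathcal A_*\mathcal A_*}\succeq\lambda I$ on $U$. We shall shrink $U$ finitely many times. Write $e=x-x^*$ and $u(x)=g(x)-x/\tau$.

On the relatively closed subsets $\{u_i\le-\mu\}$, $\{|u_i|\le\mu\}$, and $\{u_i\ge\mu\}$ of $\Omega$, the function $F_i$ equals $g_i+\mu$, $x_i/\tau$, and $g_i-\mu$, respectively. Shrink $U$ so that it misses those of these $3n$ sets that do not contain $x^*$. Then, for $x\in U$, the formula for $F_i$ that is valid at $x$ is also valid at $x^*$, where it has the value $0$. With $\mathcal A=\mathcal A(x)$ and $\mathcal I=\mathcal I(x)$, it follows that

$$\mathcal A\subset\mathcal A_*,\qquad F(x)=(I-D(x))\big(g(x)-g(x^*)\big)+\tau^{-1}D(x)e. \tag{A.1}$$

(i) The system $M(x)s=b$ reads

$$s_{\mathcal I}=\tau b_{\mathcal I},\qquad\big(H_{\mathcal A\mathcal A}(x)+\omega(r(x))I\big)s_{\mathcal A}=b_{\mathcal A}-H_{\mathcal A\mathcal I}(x)s_{\mathcal I}.$$

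Since $\mathcal A\subset\mathcal A_*$, we have $H_{\mathcal A\mathcal A}(x)\succeq\lambda I$. Hence $M(x)$ is invertible with $\|M(x)^{-1}\|\le C_0:=\tau+(1+\tau L)/\lambda$. By (3.5) and (A.1),

$$M(x)e-F(x)=(I-D(x))\Big(\omega(r(x))\,e+\int_0^1\big(H(x)-H(x^*+te)\big)e\,dt\Big),$$

and this vector has norm at most $\chi(x)\|e\|$. Multiplying by $M(x)^{-1}$ proves (i) with the constant $C_0$.

(ii) From (A.1) we get $r(x)\le(L+\tau^{-1})\|e\|$. Shrink $U$ so that $C_0\chi\le\frac12$ on $U$. Then (i) gives $\|e\|\le\frac12\|e\|+C_0r(x)$, that is, $\|e\|\le2C_0r(x)$.

(iii) The upper bound holds because $\phi$ is Lipschitz continuous on $U$. For the lower bound, note that $p=x^*$ and $v=-g(x^*)$ at the point $x^*$. Thus (2.2) gives

$$|g_i(x^*)|\le\mu,\qquad g_i(x^*)x_i^*=-\mu|x_i^*|.$$

In particular, $x^*_{\mathcal I_*}=0$. Choose $\delta>0$ with $|g_i(x^*)|\le\mu-\delta$ for all $i\in\mathcal I_*$. By Taylor's formula, for some $z\in U$,

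$$\begin{aligned}\phi(x)-\phi(x^*)&=\sum_{i=1}^n\big(g_i(x^*)x_i+\mu|x_i|\big)+\tfrac12e^TH(z)e\\&\ge\big(\delta-\tfrac32L\|e\|\big)\|e_{\mathcal I_*}\|+\tfrac\lambda2\|e_{\mathcal A_*}\|^2.\end{aligned}$$

This is positive for $0<\|e\|<2\delta/(3L)$. It remains to shrink $U$ accordingly and to let $C$ be the largest of the constants obtained. $\square$
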